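\documentclass[a4paper,10pt,onecolumn,conference]{ieeeconf}

\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}

\def\wh{\widehat}
\def\wt{\widetilde}
\def\mR{\mathbb{R}}
\def\Tr{\mathrm{Tr}}
\def\rT{\mathrm{T}}
\def\bE{\mathbf{E}}
\def\bJ{\mathbf{J}}
\def\bra{\langle}
\def\ket{\rangle}
\def\re{\mathrm{e}}
\def\rd{\mathrm{d}}
\def\x{\times}
\def\ox{\otimes}
\def\fF{\mathfrak{F}}
\def\fH{\mathfrak{H}}
\def\eps{\epsilon}

\begin{document}
\title{\LARGE \bf
A Short Proof of the Decoherence Time Asymptotics for Partially Isolated
Quantum Harmonic Oscillator Memories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle
\thispagestyle{empty}
\pagestyle{plain}

\begin{abstract}
This paper revisits the memory decoherence time of an open quantum harmonic
oscillator with vacuum input fields and finite initial second moments, in the
case where the equation for the stored variables has no diffusion term.
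Vladimirov and Petersen showed that, if the drift of these variables is nonzero,
this time is asymptotically proportional to the square root of the fidelity
parameter as the latter tends to zero. We give a shorter proof, with the same
constant and no additional assumptions. The stored variables trace a curve in a
Hilbert space, and the decoherence time is its exit time from a small ball,
which is asymptotically the radius divided by the initial speed. The only
property of the noise that is used is its mean-square continuity, so that no
covariance dynamics have to be computed. The accompanying criterion for a direct
coupling of two oscillators to maximize the leading term of the decoherence time
is obtained by orthogonal projection.
\end{abstract}

\section{INTRODUCTION}

A quantum memory has to keep some of its dynamic variables close to their
initial values while it is exposed to external fields. For systems with
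position-momentum variables, a standard model of this situation is the open
quantum harmonic oscillator (OQHO) \cite{JNP_2008,NY_2017}, which obeys a linear
quantum stochastic differential equation (QSDE) of the Hudson-Parthasarathy
calculus \cite{HP_1984,P_1992}. Vladimirov and Petersen
\cite{VP_2024_ANZCC,VP_2024_EJC} measure the quality of storage by a decoherence
time. This is the first moment when the mean-square deviation of the stored
variables from their initial values exceeds a fraction $\eps$ of their initial
mean square. If the noise drives these variables directly, the decoherence time
is of order $\eps$ for small $\eps$ \cite{VP_2024_ANZCC}.

The main theorem of their subsequent paper \cite[Theorem~1]{VP_2024_iso} deals
with partially isolated variables, whose equation has no diffusion term. For a
nonzero drift, it gives the exact leading term of the decoherence time, which is
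now of order $\sqrt{\eps}$. This term is then maximized over the direct energy
coupling of two OQHOs in \cite[Theorem~2]{VP_2024_iso}. The proof of the
asymptotics starts by computing the mean-square deviation, using the
independence of the noise from the initial variables and a controllability
Gramian for the noise response. It then differentiates the Lyapunov equation for
the Gramian repeatedly, finds which Taylor coefficients vanish under partial
isolation, and inverts the expansion. The same Gramian calculus underlies the
extension to networks in \cite{VPS_2025_net}, while in \cite{VPS_2025_disc} the
derivatives of the mean-square deviation are found from the quantum Ito lemma.

In the present paper, we work with the deviation itself rather than its mean
square. Under partial isolation, the deviation is the time integral of a
continuous function with values in a Hilbert space. Its norm therefore grows at
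first like the initial speed multiplied by time, and the theorem follows. This
argument does without the independence property, the Gramian, the Lyapunov
equation and the Taylor coefficients. It also explains the constant in the
asymptotics as the ratio of the norms of the initial position and velocity of a
curve. For completeness, we prove the optimality criterion as well. The saving
there is smaller: the matrix algebra is that of \cite{VP_2024_iso}, with an
orthogonal projection in place of Frechet differentiation.

The ingredients of the argument are known. The observation that partially
isolated variables satisfy an ordinary differential equation (ODE) is due to
\cite[Lemma~1]{VP_2024_iso} and is rederived below in one line. Treating a
Langevin equation as an integral equation goes back at least to Doob
\cite{D_1942}, and the initial linear growth of the displacement is the
ballistic regime of Uhlenbeck and Ornstein \cite{UO_1930}. The Hilbert space of
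square-summable operators is taken from Holevo \cite{H_2011}. Comparing a time
with a distance divided by a speed is familiar from quantum speed limits (see,
for example, \cite{MP_2022}), and projection is a standard tool for least
squares problems \cite{L_1969}, including those over symmetric matrices
\cite{DB_2007}.

The material is arranged in three sections.
Section~\ref{sec:osc} describes the oscillator and solves its QSDE in the
mean-square norm.
Section~\ref{sec:tau} proves the decoherence time asymptotics and records three
by-products of the proof.
Section~\ref{sec:two} treats the optimal direct coupling of two oscillators.

\section{OSCILLATOR DYNAMICS IN THE MEAN-SQUARE NORM}
\label{sec:osc}

We use the model of \cite{VP_2024_iso}. The oscillator has an even number $n$ of
self-adjoint position-momentum variables, which form a column vector $X(t)$ and
act on the tensor product $\fH_0\ox\fF$ of an initial space and a symmetric Fock
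space. They are driven by a vector $W(t)$ of an even number $m$ of quantum
Wiener processes on $\fF$, with $W(0)=0$, according to
\begin{equation}
\label{QSDE}
    \rd X = AX\rd t + B\rd W,
    \qquad
    A := 2\Theta R + BJM,
    \qquad
    B := 2\Theta M^\rT.
\end{equation}
Here, $R=R^\rT\in\mR^{n\x n}$ is the energy matrix, $M\in\mR^{m\x n}$ is the
system-field coupling matrix, and the commutation matrices of the system and
field variables are
$$
    \Theta := \frac{1}{2}I_{n/2}\ox\bJ,
    \qquad
    J := I_{m/2}\ox\bJ,
    \qquad
    \bJ := \begin{bmatrix} 0 & 1\\ -1 & 0\end{bmatrix}.
$$
Expectations $\bE(\cdot):=\Tr(\rho\,\cdot)$ refer to the state
$\rho:=\rho_0\ox\upsilon$, where $\upsilon$ is the vacuum field state, and
$\rho_0$ is any initial system state with finite second moments
\begin{equation}
\label{P}
    \bE(X(0)X(0)^\rT) = P+i\Theta,
    \qquad
    P=P^\rT\in\mR^{n\x n}.
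\end{equation}
The Frobenius norm and inner product of matrices are denoted by $\|\cdot\|$ and
$\bra\cdot,\cdot\ket$.

For a vector $\zeta=(\zeta_k)$ of self-adjoint operators with finite second
moments, let
$$
    \|\zeta\|_\rho^2
    :=
    \bE(\zeta^\rT\zeta)
    =
    \sum_k \|\zeta_k\sqrt{\rho}\|_{\rm HS}^2.
$$
Thus, $\|\cdot\|_\rho$ is a Hilbert space norm once $\zeta$ is identified with
the tuple of Hilbert-Schmidt operators $\zeta_k\sqrt{\rho}$
(cf.\ \cite[Chapter~2]{H_2011}). Limits and time integrals of quantum processes
are understood in this norm. For real matrices $N$ of compatible size and all
$t,u\geqslant 0$,
\begin{equation}
\label{norms}
    \|N\zeta\|_\rho\leqslant\|N\|\,\|\zeta\|_\rho,
    \qquad
    \|NX(0)\|_\rho=\|N\sqrt{P}\|,
    \qquad
    \|W(t)-W(u)\|_\rho=\sqrt{m|t-u|}.
\end{equation}
The first relation comes from the Cauchy-Schwarz inequality, and the second from
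(\ref{P}) and $\Tr(N\Theta N^\rT)=0$. The third holds because each entry of
$W(t)-W(u)$ has second moment $|t-u|$ in the vacuum state. In particular, $W$ is
continuous.

Since the matrix $B$ is constant, the QSDE (\ref{QSDE}) is the integral equation
\begin{equation}
\label{int}
    X(t) = X(0)+A\Xi(t)+BW(t),
    \qquad
    \Xi(t):=\int_0^t X(u)\rd u.
\end{equation}
In terms of $\Xi$, this is the linear ODE $\dot{\Xi}=A\Xi+X(0)+BW$ with
$\Xi(0)=0$ and a continuous forcing term. Its unique solution is
\begin{equation}
\label{Xi}
    \Xi(t)=\int_0^t \re^{(t-u)A}\big(X(0)+BW(u)\big)\rd u.
\end{equation}
Integration by parts shows that the process $X$ given by (\ref{int}), (\ref{Xi})
is the usual solution $\re^{tA}X(0)+\int_0^t\re^{(t-u)A}B\rd W(u)$, which is the
form used in \cite{VP_2024_iso}.

\section{DECOHERENCE TIME UNDER PARTIAL ISOLATION}
\label{sec:tau}

The variables to be stored are the entries of $FX$ for a given matrix
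$F\in\mR^{s\x n}$. Their deviation from the initial values, its mean square, and
the memory decoherence time \cite{VP_2024_ANZCC} at a fidelity level $\eps>0$
are
\begin{equation}
\label{tau}
    \eta(t):=F(X(t)-X(0)),
    \qquad
    \Delta(t):=\|\eta(t)\|_\rho^2,
    \qquad
    \tau(\eps):=\inf\{t\geqslant 0:\ \Delta(t)>\eps\|F\sqrt{P}\|^2\},
\end{equation}
with $\inf\emptyset:=+\infty$. In other words, $\tau(\eps)$ is the exit time of
the curve $\eta$ from the closed ball of radius $\|F\sqrt{P}\|\sqrt{\eps}$ about
its starting point. Partial isolation means that
\begin{equation}
\label{FB}
    FB=0,
\end{equation}
in which case the expression for $A$ in (\ref{QSDE}) gives
\begin{equation}
\label{G}
    FA=2F\Theta R=:G.
\end{equation}
The following result is \cite[Theorem~1]{VP_2024_iso}. It is also assumed there
that $F$ has full row rank and that $\mathrm{rank}\,M<n$, which makes it
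possible to choose such an $F$ in (\ref{FB}). The proof does not use these two
conditions.

\begin{thm}
\label{th:tau}
Suppose the OQHO (\ref{QSDE}), (\ref{P}) and the matrix $F$ satisfy (\ref{FB})
along with $F\sqrt{P}\ne 0$ and $G\sqrt{P}\ne 0$. Then
\begin{equation}
\label{asy}
    \tau(\eps)
    \sim
    \wh{\tau}(\eps)
    :=
    \frac{\|F\sqrt{P}\|}{\|G\sqrt{P}\|}\sqrt{\eps},
    \qquad
    {\rm as}\ \eps\to 0+.
\end{equation}
\hfill$\square$
\end{thm}
\begin{proof}
Multiplying (\ref{int}) by $F$ and using (\ref{FB}), (\ref{G}) and (\ref{Xi}),
we obtain
\begin{equation}
\label{key}
    \eta(t)=G\int_0^t \re^{(t-u)A}\big(X(0)+BW(u)\big)\rd u.
\end{equation}
As $t\to 0+$, the integrand tends to $X(0)$ uniformly in $u\in[0,t]$, because
$\re^{(t-u)A}\to I_n$ and $W(u)\to 0$. Hence, $\eta(t)/t\to GX(0)$, and so
$\|\eta(t)\|_\rho/t\to\gamma:=\|G\sqrt{P}\|>0$ by (\ref{norms}).

For any $c>1$, there is therefore a $\delta>0$ such that
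\begin{equation}
\label{cone}
    \gamma t/c\leqslant\|\eta(t)\|_\rho\leqslant c\gamma t,
    \qquad
    0\leqslant t\leqslant\delta.
\end{equation}
Let $\eps$ be so small that $c\wh{\tau}<\delta$. The inequality in (\ref{tau})
reads $\|\eta(t)\|_\rho>\gamma\wh{\tau}$. By (\ref{cone}), it fails for
$t\leqslant\wh{\tau}/c$ and holds for $c\wh{\tau}<t\leqslant\delta$. Thus,
$\wh{\tau}/c\leqslant\tau\leqslant c\wh{\tau}$, which proves (\ref{asy}).
\end{proof}

We mention three by-products of this argument. First, (\ref{key}) settles the
case $G\sqrt{P}=0$, which the theorem excludes. The matrix $P+i\Theta$ in
(\ref{P}) is a Gram matrix and is therefore positive semi-definite. If $Pv=0$
for some $v\in\mR^n$, then $v^\rT(P+i\Theta)v=0$, whence $(P+i\Theta)v=0$, so
that $\Theta v=0$ and $v=0$. Thus, $P$ is nonsingular, and the last two
hypotheses of Theorem~\ref{th:tau} amount to $F\ne 0$ and $G\ne 0$. If
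(\ref{FB}) holds and $G=0$, then $\eta\equiv 0$ by (\ref{key}), and
$\tau(\eps)=+\infty$. Accordingly, we put $\wh{\tau}(\eps):=+\infty$ in this
case.

Second, the proof makes no use of the product form of $\rho$ or of the Gaussian
nature of the vacuum. Theorem~\ref{th:tau} remains valid for any system-field
state in which $X(0)$ and $W(t)$ have finite second moments and $W$ is
mean-square continuous, with the QSDE understood as (\ref{int}). In particular,
the system may be initially correlated with the fields.

Third, for the state $\rho_0\ox\upsilon$, the identity (\ref{key}) also yields
the remainder estimate of \cite[Lemma~2]{VP_2024_iso}. In this state,
$\bE(X(0)W(u)^\rT)=0$, so that the contributions of $X(0)$ and $W$ to
(\ref{key}) are orthogonal. By (\ref{norms}), their norms are $\gamma t+O(t^2)$
and $O(t^{3/2})$, respectively, and hence
$$
    \Delta(t)=\|G\sqrt{P}\|^2t^2+O(t^3),
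    \qquad
    {\rm as}\ t\to 0+.
$$
Under the hypotheses of Theorem~\ref{th:tau}, the bounds (\ref{cone}) then hold
with $\delta=2\wh{\tau}$ and $c=1+O(\wh{\tau})$, which sharpens (\ref{asy}) to
$\tau(\eps)=\wh{\tau}(\eps)+O(\eps)$.

\section{OPTIMAL DIRECT COUPLING FOR OQHO INTERCONNECTION}
\label{sec:two}

Now let (\ref{QSDE}) describe the coherent feedback interconnection of two OQHOs
from \cite[Section~VI]{VP_2024_iso}. The vector $X$ consists of subvectors
$X^{(1)}$, $X^{(2)}$ of even dimensions $n_1$, $n_2$, and the commutation
matrices split as $\Theta=\mathrm{diag}(\Theta_1,\Theta_2)$ and
$J=\mathrm{diag}(J_1,J_2)$. The $k$th oscillator has an energy matrix $R_k$. It
is coupled to its external field by a matrix $M_k$ and to the output of the
other oscillator by a matrix $N_k$, and its own output channels are selected by
a matrix $D_k$. The direct energy coupling adds the term
$X^{(1)\rT}R_{12}X^{(2)}$ to the Hamiltonian, where $R_{12}\in\mR^{n_1\x n_2}$.
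In this model, the energy and coupling matrices of the composite OQHO are
\begin{equation}
\label{RM}
    R=R_*+\Lambda(R_{12}),
    \qquad
    M=\begin{bmatrix} M_1 & D_1^\rT N_2\\ D_2^\rT N_1 & M_2\end{bmatrix},
\end{equation}
where
$$
    \Lambda(N):=\begin{bmatrix} 0 & N\\ N^\rT & 0\end{bmatrix},
    \qquad
    R_*:=\mathrm{diag}(R_1,R_2)
    +\Lambda\big(N_1^\rT D_2J_2M_2-M_1^\rT J_1D_1^\rT N_2\big).
$$
All that matters below is that the symmetric matrix $R_*$ and the matrix $M$ do
not depend on $R_{12}$. In particular, neither does the condition (\ref{FB}).
With $\eps$, $F$, $P$ and the other parameters fixed, consider the problem
\begin{equation}
\label{max}
    \wh{\tau}(\eps)\longrightarrow\sup
    \qquad
    {\rm over}\ R_{12}\in\mR^{n_1\x n_2}.
\end{equation}
Let $\Sigma:=F^\rT F$ and $U:=\Theta\Sigma\Theta$. The matrix $U$ is symmetric,
and its blocks with respect to the splitting $n=n_1+n_2$ are
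$U_{jk}=\Theta_j\Sigma_{jk}\Theta_k$. For $N\in\mR^{n_1\x n_2}$, put
\begin{equation}
\label{gK}
    g(N):=(U\Lambda(N)P+P\Lambda(N)U)_{12},
    \qquad
    K:=(UR_*P+PR_*U)_{12}.
\end{equation}
Block multiplication gives
$$
    g(N)
    =
    \Theta_1\Sigma_{11}\Theta_1NP_{22}
    +\Theta_1\Sigma_{12}\Theta_2N^\rT P_{12}
    +P_{11}N\Theta_2\Sigma_{22}\Theta_2
    +P_{12}N^\rT\Theta_1\Sigma_{12}\Theta_2,
$$
while $K$ is twice the $(1,2)$ block of the symmetric part of
$\Theta\Sigma\Theta R_*P$. These are the operator $g$ and the matrix $K$ of
\cite[Theorem~2]{VP_2024_iso}, which is contained in the next statement.

\begin{thm}
\label{th:opt}
Suppose the interconnection (\ref{RM}) and the matrix $F$ satisfy (\ref{FB}) and
$F\sqrt{P}\ne 0$. Then the supremum in (\ref{max}) is attained (with
$\wh{\tau}=+\infty$ when $G=0$), and $R_{12}$ is a maximizer if and only if
\begin{equation}
\label{opt}
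    g(R_{12})+K=0.
\end{equation}
\hfill$\square$
\end{thm}
\begin{proof}
By (\ref{G}) and (\ref{asy}), the problem is to minimize the norm of
$F\Theta R\sqrt{P}$. As $R_{12}$ varies, this matrix runs over an affine
subspace of $\mR^{s\x n}$ whose direction space consists of the matrices
$F\Theta\Lambda(N)\sqrt{P}$ with $N\in\mR^{n_1\x n_2}$. By the Pythagorean
theorem, an affine subspace of a Euclidean space has exactly one point of least
norm, namely, the one orthogonal to its direction space. Since
$\Theta^\rT=-\Theta$ and $(URP)^\rT=PRU$, it follows from (\ref{RM}), (\ref{gK})
that
$$
    \bra F\Theta R\sqrt{P},F\Theta\Lambda(N)\sqrt{P}\ket
    =
    -\bra URP,\Lambda(N)\ket
    =
    -\bra (URP+PRU)_{12},N\ket
    =
    -\bra g(R_{12})+K,N\ket.
$$
This vanishes for all $N$ if and only if (\ref{opt}) holds.
\end{proof}

The criterion (\ref{opt}) says that the symmetric matrix $URP+PRU$ is block
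diagonal. It also characterizes the maximizers when (\ref{max}) is restricted to
those $R_{12}$ which satisfy the condition $G\sqrt{P}\ne 0$ of
Theorem~\ref{th:tau}. Indeed, such matrices form an open set, and a local
minimum of the convex function $R_{12}\mapsto\|F\Theta R\sqrt{P}\|$ is a global
one.

\end{document}
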